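# *pMSE* Asymptotics: Optimal Trees Spend Half of Their Splits on Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** The *pMSE* mechanism of Snoke and Slavković selects private parameters for a synthesis model according to how well an optimal classification tree with $D$ splits separates synthetic from original records. We ask how the released parameters are distributed in large samples. We first prove that a perfect synthesizer has a *pMSE* of $\lfloor D/2\rfloor\log n/(4n)$ to leading order, in every dimension and under any dependence among continuous variables. This also gives the exact complexity parameter at which optimal trees stop fitting noise. We then show that, near the true parameter, the tree keeps only $\lceil D/2\rceil$ splits for comparing the two distributions. In regular models, parameters visible in the $\lceil D/2\rceil$-way marginals are released with error $O(\sqrt{\log\log n/n})$. The others have error of order $\sqrt{\log n/n}$ and are asymptotically *uniform* on an explicit convex body, which is the same for every privacy budget $\epsilon$.

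## 1 Introduction

Agencies that release synthetic data need to judge how closely it resembles the confidential original. A common approach trains a classifier to tell the two apart and reports the mean squared distance of its predicted probabilities from one half. This statistic is the *pMSE* (Woo et al., 2009; Snoke et al., 2018). Snoke and Slavković (2018) turned it into a synthesis method. They bounded its sensitivity when the classifier is a globally optimal Gini tree, and used its expectation as the quality function of an exponential mechanism. They left the choice of tree size to future work.

What does this mechanism release when $n$ is large? For smooth convex quality functions, the exponential mechanism adds Gaussian noise with variance of order $1/(n\epsilon)$ (Awan et al., 2019). One might expect the same here once the tree is large enough to identify the model. This turns out to be false. The tree is evaluated in sample, so it can use its splits either to find real differences or to isolate chance clusters of records, and the competition between these two uses determines the output.

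We contribute: (1) a distribution-free law, with its exact constant, for the *pMSE* of an optimal tree under correct synthesis, (2) the limit of the quality function near the true parameter, (3) a non-Gaussian limit law for the mechanism, and (4) exact thresholds for the complexity parameter and for the number of splits.

Section 2 fixes notation and reviews earlier work. Section 3 treats the null *pMSE*, and Section 4 treats the mechanism. Section 5 gives examples and Section 6 concludes. The theorems are proved in two appendices.

## 2 *pMSE* Preliminaries

The original data $X$ and the synthetic data $X^s$ each have $n$ rows in $\mathbb R^q$, with $q$ fixed. A *box* is a product of intervals. A *tree* $T$ partitions $\mathbb R^q$ into boxes, its *leaves*, by recursive splits of the form $x_j\le s$. We allow empty leaves, so a tree with fewer than $D$ splits can be padded to have exactly $D$. Logarithms are natural.

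If a set $B$ holds $m(B)$ of the $2n$ pooled rows and $a(B)$ of these are synthetic, put
$$Z(B)=\frac{2a(B)-m(B)}{\sqrt{m(B)}},\qquad \chi^2(T)=\sum_{B\text{ leaf of }T}Z(B)^2,$$
with $0/0=0$. The Gini Index $GI(T)=\sum_B a(B)(1-a(B)/m(B))$ equals $n/2-\chi^2(T)/4$, and the *pMSE* of $T$ equals $\chi^2(T)/(8n)$. An optimal tree therefore maximizes $\chi^2$. Write $\chi^2_D$ for the maximum over trees with $D$ splits.

**Definition 1 (Snoke and Slavković, 2018).** Given a model $\{P_\theta\}$, let $U(\theta)=E[\chi^2_D\mid X]$, where the rows of $X^s$ are drawn independently from $P_\theta$. For a prior density $\pi$, the *pMSE* mechanism draws $\tilde\theta$ from the density proportional to
$$\pi(\theta)\exp\{-\epsilon\,U(\theta)/16\}.$$

This is the exponential mechanism (McSherry and Talwar, 2007) with quality function $U/(8n)$ and sensitivity bound $1/n$, so it is $\epsilon$-differentially private.

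Our proofs use two published results.

**Proposition 1 (Boissonnat et al., 1998).** *For $D\ge2$, the union of $M$ axis-parallel cubes of equal size in general position in $\mathbb R^D$ has at most $C_DM^{\lfloor D/2\rfloor}$ vertices.*

The second is a standard consequence of the Vapnik–Chervonenkis relative deviation inequalities (Boucheron et al., 2005, Section 5.1).

**Proposition 2.** *Take $n\ge 2$ i.i.d. observations and a class of sets of finite VC dimension. With probability at least $1-n^{-3}$, the count $N$ and expected count $\lambda$ of every set in the class satisfy $|N-\lambda|\le C(\sqrt{\lambda\log n}+\log n)$. The constant depends only on the VC dimension.*

### 2.1 Review of Related Results

Snoke et al. (2018) derived a chi-squared null distribution for the *pMSE* under logistic regression, and turned to resampling for trees. A union bound over all partitions gives $\chi^2_D\le(2D+o(1))\log n$. Oracle inequalities for optimal trees (Chatterjee and Goswami, 2021; Xu et al., 2026) likewise control overfitting up to a constant factor.

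Exact constants are known for simpler scans. One split yields a statistic of order $\log\log n$ (Darling and Erdős, 1956). One interval of random signs yields $2\log n$, attained at lengths of order $\log^2n$ (Kabluchko and Wang, 2014). For $q=1$ these results already point to the constant in Theorem 1, and our lower bound uses the same intervals. What is new in that theorem is that neither the dimension nor the dependence among variables can raise the constant. The sharp results for a single rectangle assume a grid (Arias-Castro et al., 2005) or weakly dependent marginals (Walther, 2010). We use their style of approximation in Lemma 7. For arbitrary data we instead combine Proposition 1 with the sampling method of Clarkson and Shor (1989), in the manner of shallow packing lemmas (Dutta et al., 2016).

It is well known that small windows dominate an unpenalized scan and reduce its power against large-scale effects (Dümbgen and Spokoiny, 2001; Walther, 2010). In a tree, one split can serve both scales at once, and Theorem 2 gives the resulting trade-off. The central limit theorems for the exponential mechanism of Awan et al. (2019) and Chen et al. (2026) assume convex losses and do not cover Definition 1.

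## 3 Theoretical Results for the Null *pMSE*

**Theorem 1.** *Let the rows of $X$ and $X^s$ be i.i.d. from any distribution on $\mathbb R^q$ with at least one continuous marginal.*

*(a) For fixed $D\ge1$ there is $C=C(D,q)$ such that, with probability $1-O(\log^{-2}n)$,*
$$\big|\chi^2_D-2\lfloor D/2\rfloor\log n\big|\le C\log\log n.$$

*(b) For every $\eta>0$, with probability tending to one, simultaneously for all $1\le D\le n$,*
$$\big|\chi^2_D-2\lfloor D/2\rfloor\log(n/D)\big|\le\eta D\log n.$$

*Both statements hold conditionally on the pooled rows, uniformly in those rows. The upper bounds need no continuity.*

Section 7 contains the proof. The lower bound comes from thin slabs. A slab costs two splits and has about $n$ possible positions, so the best one contributes $2\log n$. The upper bound is less evident, because a leaf can combine thresholds on dependent variables and several leaves can share a threshold. We view the $D$ thresholds as a point of $\mathbb R^D$. The thresholds that send a given row to a given leaf form an orthant, and the exponent $\lfloor D/2\rfloor$ in Proposition 1 becomes the constant in the theorem.

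Part (b) gives the leading term whenever $2\le D\le n^{1-c}$ for a fixed $c>0$. It also locates the critical complexity parameter $cp$, which we measure as a fraction of the root's Gini Index $n/2$.

**Corollary 1.** *In the setting of Theorem 1, let $\hat T$ minimize $GI(T)+cp\cdot(n/2)\cdot(\text{number of splits})$ over trees of all sizes, with $cp=\lambda\log n/(2n)$. With probability tending to one, $\hat T$ has no splits if $\lambda>1$ and has a split if $\lambda<1$.*

*Proof.* The tree maximizes $\chi^2(T)$ less $\lambda\log n$ per split, and the trivial tree scores zero. For $\lambda>1$, use (b) when $D\le n$ and $\chi^2_D\le2n$ otherwise. For $\lambda<1$, use (a) with $D=2$. ∎

## 4 Theoretical Results for the *pMSE* Mechanism

### 4.1 The Information Available to a Tree

Fix $D\ge1$ and put $k=\lfloor D/2\rfloor$. Let $\theta$ range over an open subset of $\mathbb R^p$, and let the rows of $X$ be i.i.d. from $P=P_{\theta_0}$. We assume the following regularity, which holds for normal models and allows unbounded data.

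**(A1)** For $\theta$ near $\theta_0$, $P_\theta$ has a density with $0<f_\theta(x)\le Ce^{-|x|^c}$ for some $c,C>0$. The function $\log f_\theta(x)$ is twice continuously differentiable in $(\theta,x)$, with first and second derivatives bounded by $C(1+|x|)^C$.

Let $\dot\ell$ be the score at $\theta_0$. The Fisher information in direction $h$ carried by the leaves of $T$, and its best value over trees with $j$ splits, are
$$I_T(h)=\sum_{B\text{ leaf of }T}\frac{\big(\int_Bh^\top\dot\ell\,dP\big)^2}{P(B)},\qquad I_j(h)=\sup_{T\text{ with }j\text{ splits}}I_T(h).$$
Each $\sqrt{I_j}$ is a seminorm, and $I_j$ is nondecreasing in $j$. A leaf of a $j$-split tree involves at most $j$ variables, and every lower orthant in $j$ variables is such a leaf. Hence $I_j(h)=0$ exactly when direction $h$ leaves all marginals of at most $j$ variables unchanged to first order.

**Theorem 2.** *Assume (A1) and put $\theta_h=\theta_0+h\sqrt{\log n/n}$. Uniformly for $h$ in bounded sets, in probability,*
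$$\frac{U(\theta_h)}{\log n}\longrightarrow F_D(h)=\max_{0\le r\le k}\Big\{2r+\tfrac12I_{D-r}(h)\Big\}.$$

Here $r$ counts the leaves devoted to noise. A split that captures signal can be moved slightly at almost no cost, so it can also serve as one wall of a thin slab. Each slab then costs only one additional split.

### 4.2 The Limit Law

The minimum of $F_D$ is $2k$, and it is attained on the convex set
$$K_D=\{h:\ I_{\lceil D/2\rceil+j}(h)\le4j\ \text{ for }j=0,\dots,k\}.$$
This set is a neighborhood of zero within the subspace $V=\{h:I_{\lceil D/2\rceil}(h)=0\}$. We add two assumptions. The first says that trees with $D$ splits identify the model, and it makes $K_D$ compact.

**(A2)** $I_D(h)>0$ for $h\ne0$. Also, $\tau(\theta)=\sup_B|P_\theta(B)-P(B)|$, taken over leaves of $D$-split trees, is bounded away from zero outside each neighborhood of $\theta_0$.

**(A3)** The prior $\pi$ is a probability density, continuous and positive at $\theta_0$.

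**Theorem 3.** *Assume (A1)–(A3) and fix any $\epsilon>0$. Write the error of the pMSE mechanism as $\tilde\theta-\theta_0=\tilde v+\tilde w$, with $\tilde v\in V$ and $\tilde w\in V^\perp$.*

*(a) $|\tilde w|=O_P\big(\sqrt{\log\log n/n}\big)$.*

*(b) If $V\ne\{0\}$, the conditional law of $\sqrt{n/\log n}\;\tilde v$ given $X$ converges to the uniform distribution on $K_D$, in total variation and in probability.*

Section 8 proves both theorems. Theorem 2 alone only confines the output to a neighborhood of $K_D$, since its error of $o(\log n)$ sits in an exponent. Uniformity requires $U$ to be flat to within $o(1)$. This holds because, inside $K_D$, the optimal tree devotes at least $k$ leaves to noise, and what remains of it is too small to see any direction in $V$.

## 5 Examples and the Choice of Tree Size

Snoke and Slavković (2018) experiment with the bivariate normal model. Parametrize it by the means, variances and correlation, and take $D=2$. Quadrants are leaves, so (A2) holds, and $V$ is the direction of the correlation.

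Suppose the true correlation is zero. In standardized coordinates its score is $x_1x_2$, and only trees that split both variables carry information about it. With $\phi$ and $\Phi$ the standard normal density and distribution function,
$$I_2=\sup_s\frac{\phi(s)^2}{\Phi(s)}\cdot\sup_t\frac{\phi(t)^2}{\Phi(t)(1-\Phi(t))}\approx0.405\cdot\frac2\pi\approx0.258.$$
The half-width of $K_2$ is $2/\sqrt{I_2}$. The released correlation is therefore asymptotically uniform on approximately $\pm3.94\sqrt{\log n/n}$, whatever the value of $\epsilon$. With $D=3$ we have $V=\{0\}$, and all five parameters attain the rate in (a).

For an interaction of order $d$, take $q=d$ and
$$f_\theta(x)=\Big(1+\theta\prod_{j\le d}\tanh x_j\Big)\prod_{j\le d}\phi(x_j),\qquad|\theta|<1.$$
Here $d$ splits identify $\theta$. Yet for $d\le D\le2d-2$ the error has order $\sqrt{\log n/n}$, and no fixed increase of the privacy budget reduces it to first order. The faster rate begins exactly at $D=2d-1$.

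## 6 Conclusions and Future Work

When the synthetic distribution is close to the truth, an optimal tree spends half of its splits on noise. A user who wants interactions of order $d$ preserved should thus allow at least $2d-1$ splits.

These results have limits. They concern optimal trees and the exact expectation in Definition 1, and we claim nothing for greedy trees. Concentration on $K_D$ is governed by $\epsilon\log n$, so Theorem 3 should not be used as a numerical approximation at small budgets and moderate sample sizes. Finally, Theorem 3(a) is only an upper bound, and we have not determined when its iterated logarithm can be removed.

## 7 Appendix: Proof of Theorem 1

In both appendices $L=\log n$, $k=\lfloor D/2\rfloor$, and $n$ is large. The positive constants $c,C$ may change between lines and never depend on $n$ or on the data.

Condition on the pooled rows. Their labels $\sigma_i=\pm1$ are then uniform subject to $\sum\sigma_i=0$, and a set $W$ of rows has $Z(W)=|W|^{-1/2}\sum_{i\in W}\sigma_i$. Boxes cut out at most $(2n+1)^{2q}\le n^{3q}$ sets of rows.

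**Lemma 1.** *Fix $A$ and $j$.*

*(i) For disjoint $W_1,\dots,W_j$ and $0\le y\le AL$, we have $\Pr\big(\sum_iZ(W_i)^2\ge y\big)\le e^AL^{j/2}e^{-y/2}$.*

*(ii) If $|W\triangle W'|\le L^{-3}|W|$, then $\Pr\big(|Z(W)-Z(W')|>L^{-1/2}\big)\le2e^{-L^2/9}$.*

*Proof.* We use a standard coupling. Draw $N\sim\mathrm{Bin}(2n,1/2)$ independently of $\sigma$. Flip $|N-n|$ uniformly chosen labels of the appropriate sign, so that $N$ labels are positive. The result $\sigma'$ has independent fair signs, and $E[\sigma'\mid\sigma]=\gamma\sigma$ with $\gamma=1-E|N-n|/n\ge1-n^{-1/2}$. By Jensen's inequality, for every vector $z$,
$$Ee^{\langle z,\sigma\rangle}\le Ee^{\langle z,\sigma'\rangle/\gamma}\le e^{|z|^2/(2\gamma^2)}.\tag{1}$$

The vectors $1_{W_i}/\sqrt{|W_i|}$ for nonempty $W_i$ are orthonormal. Integrating (1) over a Gaussian $z$ in their span gives $E\exp\{t\gamma^2\sum_iZ(W_i)^2/2\}\le(1-t)^{-j/2}$ for $0<t<1$. Take $t=1-1/L$, so that $t\gamma^2\ge1-2/L$. Markov's inequality then gives (i).

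In (ii), the normalized indicators of $W$ and $W'$ differ by at most $2L^{-3/2}$ in Euclidean norm, and the Chernoff bound from (1) applies. ∎

**Lemma 2.** *With probability $1-O(n^{-3})$ the following holds for every box $B$ holding $M\ge1$ rows and every coordinate $j$ without ties. Some slab $B\cap\{s'<x_j\le s''\}$ has $Z^2\ge2\log M-12\log L$.*

*Proof.* Put $y=2\log M-12\log L$, and assume $y>0$. Order the rows of $B$ by $x_j$ and form $\lfloor M/m\rfloor$ disjoint runs of $m=\lceil L^2\rceil$ consecutive rows.

Suppose first that the signs are independent. Let $u$ be the least integer with the parity of $m$ and with $u\ge\sqrt{my}$. By Stirling's formula, a run has sum $u$ with probability at least
$$cm^{-1/2}\exp\{-u^2/(2m)-u^4/m^3\}\ge ce^{-y/2}/L=cL^5/M.$$
All runs therefore fail with probability at most $e^{-cL^3}$. Conditioning on $\sum\sigma_i=0$ multiplies this by at most $2n+1$. A union bound over boxes and coordinates finishes the proof. ∎

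An *orthant* in $\mathbb R^D$ is a product of $D$ sets, each an open half-line or all of $\mathbb R$. Given a list of orthants, the *pattern* of a point lying on none of their bounding hyperplanes is the set of indices of the orthants that contain it.

**Lemma 3.** *For an integer $\kappa\ge1$, any $M$ orthants have at most $C_D(\kappa+1)^{D+1}(M+1)^k$ patterns of size at most $\kappa$.*

*Proof.* For $D=1$, a pattern is determined by its numbers of left and right half-lines. Let $D\ge2$, and choose one witness point for each pattern. Replace the orthants by open cubes of one very large side length that contain the same witnesses and have none on their boundaries. Translate the cubes slightly so that no two facets share a hyperplane. Every original pattern is still a pattern of the cubes.

The points with a given nonempty pattern form a bounded open set. Let $z$ be the lexicographically least point of its closure. For each axis, some facet perpendicular to that axis contains $z$, since otherwise we could decrease that coordinate within the closure. Thus $z$ lies on $D$ facets, belonging to at most $D$ cubes. The pattern consists of all cubes with $z$ in their interior, together with some of these boundary cubes. So $z$ is interior to at most $\kappa$ cubes, and it arises from at most $2^D$ patterns.

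Now retain each cube independently with probability $1/(\kappa+1)$. The point $z$ becomes a vertex of the retained union if its boundary cubes are kept and the cubes containing it are discarded. This has probability at least $e^{-1}(\kappa+1)^{-D}$. By Proposition 1 there are at most $e(\kappa+1)^DC_DM^k$ such points. ∎

**Lemma 4.** *For every set $W$ of rows there is a family $\mathcal N$ of at most $L^C(1+|W|)^k$ trees with the following property. If a tree with $D$ splits divides $W$ into $W_0,\dots,W_D$, then some member of $\mathcal N$ divides it into $W'_0,\dots,W'_D$ with $|W_i\triangle W_i'|\le L^{-3}|W_i|$ for all $i$.*

*Proof.* Group the trees by shape, by the variable at each node, and by the powers of two $m_i$ with $m_i\le\max(|W_i|,1)<2m_i$. There are $O(L^{D+1})$ groups. Fix one. Its trees are described by threshold vectors $s\in\mathbb R^D$, which we may take to avoid the data coordinates. They induce at most $(2n+1)^D$ ordered partitions of $W$.

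For each leaf index $i$, form $R_i\subseteq W$ by sampling rows independently at rate $\min(1,L^5/m_i)$. A given $W_i$ has more than $4L^5$ rows in $R_i$ with probability at most $e^{-cL^5}$. A given set of more than $L^{-3}m_i$ rows misses $R_i$ with probability at most $e^{-L^2}$. By a union bound we can fix the samples so that, for all trees and pairs of trees in the group,
$$|W_i\cap R_i|\le4L^5,\qquad W_i\cap R_i=W_i'\cap R_i\ \Longrightarrow\ |W_i\triangle W_i'|\le L^{-3}m_i.$$
The last bound is at most $L^{-3}|W_i|$ if $W_i$ is nonempty, and it forces $W_i'=W_i$ if $W_i$ is empty. It therefore suffices to keep one tree for each distinct list $(W_i\cap R_i)_i$.

For each $i$ and each $x\in R_i$, the vectors $s$ that send $x$ to leaf $i$ form an orthant, because each ancestor of the leaf imposes one inequality on its own threshold. The list $(W_i\cap R_i)_i$ is the pattern of $s$ among these orthants. There are at most $(D+1)|W|$ orthants, and the pattern has size at most $4(D+1)L^5$. Lemma 3 gives the count. ∎

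Let $\chi^2_D(W)$ be the maximum of $\sum_iZ(W_i)^2$ over the partitions of $W$ by $D$-split trees.

**Lemma 5.** *Fix $D$ and $A$. For every $W$ and $0\le x\le AL$,*
$$\Pr\big(\chi^2_D(W)>2k\log(1+|W|)+C\log L+2x\big)\le e^{-x}.$$

*Proof.* Put $y=2k\log(1+|W|)+C'\log L+2x$ with $C'$ large. By Lemma 1(i), all members of $\mathcal N$ have statistic at most $y$, except with probability $e^{-x}/2$. The bound in Lemma 1(ii) holds for all eligible pairs of subsets of $W$ cut out by boxes, except with probability $2n^{6q}e^{-L^2/9}\le e^{-x}/2$. Outside these events, Lemma 4 gives $\chi^2_D(W)\le\big(\sqrt y+\sqrt{(D+1)/L}\big)^2=y+O(1)$. ∎

*Proof of Theorem 1.* For the lower bounds we may assume $k\ge1$. Cut the pooled rows along a continuous coordinate into $k$ intervals, each holding at least $\lfloor2n/k\rfloor\ge n/D$ rows. Take the slab from Lemma 2 in each interval. These slabs are leaves of a tree with $2k$ splits, so
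$$\chi^2_D\ge2k\log(n/D)-12k\log L$$
simultaneously for all $D\le n$. The upper bound in (a) is Lemma 5 with $x=2\log L$.

For the upper bound in (b), fix an integer $t\ge36q/\eta$. Part (a) covers $D<t$. Apply Lemma 5 to every number of splits $d\le2t$ and every set $W$ cut out by a box minus $e\le2t$ other boxes, taking $x=4q(e+1)L$. For each $e$ there are at most $n^{3q(e+1)}$ such sets. So, with probability tending to one, all of them satisfy
$$\chi^2_d(W)\le d\log(1+|W|)+qL+8q(e+1)L.\tag{2}$$

Take any tree $T$ with $t\le D\le n$ splits. Repeatedly detach a minimal remaining subtree with at least $t$ internal nodes, and let any leftover nodes form a last piece. This divides the internal nodes into at most $1+D/t\le2D/t$ connected pieces, of sizes $d_i\le2t-1$. Let $e_i\le2t$ be the number of pieces directly below piece $i$, so that $\sum(e_i+1)\le4D/t$.

Let $W_i$ be the rows in those leaves whose parent lies in piece $i$. This set is cut out by a box minus $e_i$ boxes, the piece partitions it using $d_i$ splits, and $\sum|W_i|=2n$. Summing (2) and using concavity of the logarithm gives
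$$\chi^2(T)\le D\log(1+4tn/D)+34qDL/t.$$
The first term is at most $2k\log(n/D)+L+D\log(1+4t)$, and $L\le DL/t$. This proves (b). ∎

## 8 Appendix: Proofs of Theorems 2 and 3

Fix $H$. All estimates are uniform over $|h|\le H$. Let $Y$ be a sample of size $n$ from $P$, independent of $X$, and compute $Z$ from $(X,Y)$. Define
$$\mu_h(B)=\sqrt{\frac L{2P(B)}}\int_Bh^\top\dot\ell\,dP,\qquad\Psi_h(T)=\sum_{B\text{ leaf of }T}\big(Z(B)+\mu_h(B)\big)^2,$$
with $\mu_h(B)=0$ if $P(B)=0$. Let $\Psi_h$ be the supremum of $\Psi_h(T)$ over trees with $D$ splits. The score has a finite fourth moment, so Hölder's inequality gives, for every measurable $B$,
$$\int_B|\dot\ell|\,dP\le CP(B)^{3/4},\qquad|\mu_h(B)|\le C|h|\sqrt L\,P(B)^{1/4}.\tag{3}$$

By (A1) there is a cube $\Omega=[-R,R]^q$, with $R=L^C$, such that $P_\theta(\Omega^c)\le n^{-4}$ for $\theta$ near $\theta_0$. Let $\mathcal E_0$ be the event that:

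- all rows of $X$ and $Y$ lie in $\Omega$;
- the bound of Proposition 2 holds for boxes in each sample;
- $Z(B)^2\le CL$ for all boxes;
- $|Z(W)-Z(W')|\le L^{-1/2}$ for all sets of rows cut out by boxes with $|W\triangle W'|\le L^{-3}|W|$;
- the conclusion of Lemma 2 holds.

Lemma 1 and union bounds give $\Pr(\mathcal E_0^c)=O(n^{-3})$. This event does not depend on $h$.

**Lemma 6.** $\sup_{|h|\le H}\big|U(\theta_h)-E[\Psi_h\mid X]\big|=o_P(1)$.

*Proof.* Let $Q$ be the distribution that equals $P$ outside $\Omega$ and is proportional to $P_{\theta_h}$ inside. It is within $O(n^{-4})$ of $P_{\theta_h}$ in total variation. Since $\chi^2_D\le2n$, sampling from $Q$ changes $U(\theta_h)$ by $O(n^{-2})$. On $\Omega$, Taylor expansion gives
$$dQ/dP=1+\sqrt{L/n}\;h^\top\dot\ell+O(L^C/n).$$
With $\beta=n^{-1/3}$, the measure $\nu=P+(Q-P)/\beta$ is therefore a probability measure with $\nu\le2P$.

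Mark each row of $Y$ independently with probability $\beta$, and redraw the marked rows from $\nu$. The result $Y'$ is a sample from $Q$. Use primes for statistics computed from $(X,Y')$. Apply Proposition 2 to the box counts of $Y'$, of the marked rows before redrawing, and of the marked rows after redrawing. These bounds do not involve $X$, and they fail with probability $O(n^{-3})$. Suppose that they and $\mathcal E_0$ hold.

Call a box *tiny* if $\lambda=nP(B)\le n^{1/8}$. For any other box,
$$a'(B)-a(B)=n(Q-P)(B)+O\big(\sqrt{\beta\lambda L}+L\big)=\sqrt{2\lambda}\,\mu_h(B)+O\big(\sqrt{\beta\lambda L}+L^C\big).$$
Both $m(B)$ and $m'(B)$ equal $2\lambda(1+O(L^Cn^{-1/16}))$. Hence $Z'(B)=Z(B)+\mu_h(B)+O(L^Cn^{-1/16})$.

A tiny box has $|\mu_h(B)|\le n^{-1/5}$ by (3), and $Z'(B)^2\le m'(B)\le Cn^{1/8}$. Moreover $Z'(B)=Z(B)$ unless $B$ contains the old or new value of a marked row. Call a tree *disturbed* if one of its tiny leaves contains such a value. For every tree we obtain
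$$|\chi'^2(T)-\Psi_h(T)|\le n^{-1/20}+Cn^{1/8}\,1\{T\text{ disturbed}\}.\tag{4}$$

Choose $T_1$, as a function of $(X,Y)$, to attain $\Psi_h$ within $1/n$. Choose $T_2$, as a function of $(X,Y')$, to maximize $\chi'^2$.

Condition on $(X,Y)$, with $Y$ satisfying the bound of Proposition 2. The tiny leaves of $T_1$ hold $O(n^{1/8})$ rows of $Y$ and have $\nu$-probability $O(n^{-7/8})$. So $T_1$ is disturbed with probability $O(\beta n^{1/8})$.

Next condition on $(X,Y')$, with $Y'$ satisfying that bound. Each row is marked with conditional probability $\beta\,d\nu/dQ\le3\beta$, and the old value of a marked row is an independent draw from $P$. So the same estimate holds for $T_2$.

Apply (4) to both trees, and use $\chi'^2,\Psi_h\le Cn$ on the exceptional events. This gives
$$\big|U(\theta_h)-E[\Psi_h\mid X]\big|\le Cn^{-1/20}+C\beta n^{1/4}+Cn\Pr(\mathcal E_0^c\mid X).$$
The right side does not depend on $h$, and its expectation tends to zero. ∎

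Call a box *small* if $P(B)\le L^{-8}$, and *large* otherwise.

**Lemma 7.** *With probability $1-O(L^{-2})$, every box has $Z(B)^2\le2L+CL/\log L$, and every large box has $Z(B)^2\le C\log L$.*

*Proof.* On $\mathcal E_0$ we may intersect all boxes with $\Omega$. Let $\zeta=L^{-C_1}$ and $t\in\{1/n,L^{-9}\}$. For a box $B\subseteq\Omega$ of volume at least $t$, let $b_j$ be its $j$th side length rounded down to a power of two. Round the ends of that side inward and outward to multiples of $\zeta b_j$, obtaining boxes $B^-\subseteq B\subseteq B^+$.

There are $O(L^q)$ vectors $(b_j)$, each giving at most $\prod_jCR/(\zeta^2b_j)$ pairs. So there are at most $L^C/t$ pairs in all. The coordinatewise affine map from $B^-$ onto $B^+$ has Jacobian $1+O(\zeta)$ and moves points by $O(\zeta R)$. For large $C_1$, (A1) therefore gives
$$P(B^+)\le(1+L^{-8})P(B^-).$$

By Lemma 1(i), with probability $1-O(L^{-2})$, all these pairs have $Z(B^-)^2\le2\log(1/t)+C\log L$. A fixed set of probability $O(1/n)$ holds at least $j$ rows with probability at most $C^j/j!$. So, except with probability $O(1/n)$, each of the sets $B^+$ and $B^+\setminus B^-$ that has probability $O(1/n)$ holds at most $CL/\log L$ rows. There are three cases.

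1. *The volume of $B$ is below $1/n$.* Enlarge it within $\Omega$ to volume $1/n$. The density is bounded, so the corresponding outer box has probability $O(1/n)$. Thus $Z(B)^2\le m(B)\le CL/\log L$.
2. *The volume is at least $1/n$ and $nP(B^-)\le L^8$.* Then $P(B^+\setminus B^-)\le1/n$. By Cauchy–Schwarz, adding a row raises $Z^2$ by at most one. Thus $Z(B)^2\le Z(B^-)^2+CL/\log L$.
3. *The volume is at least $1/n$ and $nP(B^-)>L^8$.* The set $B^+\setminus B^-$ is a union of $2q$ boxes, so Proposition 2 gives $m(B^+\setminus B^-)\le CL^{-7}m(B^-)$. On $\mathcal E_0$ it follows that $|Z(B)-Z(B^-)|\le L^{-1/2}$.

Taking $t=1/n$ proves the first claim. A large box has volume at least $L^{-9}$ and falls in the third case, which proves the second. ∎

Let $\mathcal E$ be the intersection of $\mathcal E_0$ with the events of Lemma 7 and Theorem 1(a), so that $\Pr(\mathcal E^c)=O(L^{-2})$. We have $\sup_h\Psi_h\le CL$ on $\mathcal E_0$, and $\sup_h\Psi_h\le Cn$ always. Hence $E[1_{\mathcal E^c}\sup_h\Psi_h]\to0$. Lemma 6 and Markov's inequality give, uniformly in $h$,
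$$U(\theta_h)=E[\Psi_h1_{\mathcal E}\mid X]+o_P(1),\qquad L\Pr(\mathcal E^c\mid X)=o_P(1).\tag{5}$$
Thus the bounds on $\Psi_h$ that we now prove on $\mathcal E$ pass to $U(\theta_h)$ with an additive error of $o_P(1)$.

**Lemma 8.** *The following hold on $\mathcal E$, uniformly over trees $T$ with $D$ splits.*

*(i) If $T$ has $r$ small leaves, then $\Psi_h(T)\le\big(2\min(r,k)+\tfrac12I_{D-r}(h)+o(1)\big)L$.*

*(ii) If $T$ has at least $k$ small leaves and $h-h'\in V$, then $\Psi_h(T)=\Psi_{h'}(T)+O(1/L)$.*

*(iii) Fix $r\le k$ and a tree $S$ with $D-r$ splits whose leaves have positive probability. Some tree $T$ with $r$ small leaves satisfies*
$$\Psi_h(T)\ge2rL+\tfrac L2\big(I_S(h)-o(1)|h|^2\big)-C|h|\sqrt{L\log L}-C\log L.$$

*Proof.* Delete the $r$ small leaves of $T$ one at a time, each time replacing the parent of the leaf by its sibling subtree. This gives a tree $T^\circ$ with $D-r$ splits. Each large leaf $B$ of $T$ grows to a leaf $B^\circ$ of $T^\circ$, with $P(B^\circ\setminus B)\le DL^{-8}$. By (3),
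$$|\mu_h(B)-\mu_h(B^\circ)|\le C\sqrt L\,\big\{L^{-6}P(B)^{-1/2}+L^{-8}P(B)^{-3/4}\big\}\le CL^{-3/2}.$$
Small leaves have $|\mu_h(B)|\le CL^{-3/2}$. All values of $Z$ and $\mu_h$ are $O(\sqrt L)$, so
$$\Psi_h(T)=\sum_{B\text{ small}}Z(B)^2+\sum_{B\text{ large}}\big(Z(B)+\mu_h(B^\circ)\big)^2+O(1/L).\tag{6}$$

The first sum is at most $(2r+o(1))L$ by Lemma 7, and at most $(2k+o(1))L$ by Theorem 1(a). The second is $\frac L2I_{T^\circ}(h)+O(\sqrt{L\log L})$ by Lemma 7. This proves (i).

If $r\ge k$, then $T^\circ$ has at most $\lceil D/2\rceil$ splits. So $\mu_v(B^\circ)=0$ for every $v\in V$, and (6) proves (ii).

For (iii), select $r$ splits of $S$, which is possible because $r\le D-r$. Process them from the root downward. Suppose a selected split is $x_j\le s$ and its current cell is $B$. The box $B\cap\{s<x_j\le s+L^{-9}\}$ has probability of exact order $L^{-9}$, since the density is positive and continuous and has bounded marginals. It is therefore small, and it holds at least $cnL^{-9}$ rows. By Lemma 2 it contains a slab $B\cap\{s'<x_j\le s''\}$ with $Z^2\ge2L-C\log L$. Replace the split by two splits at $s'$ and $s''$. Make the slab a leaf, and keep the old subtrees on either side.

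The resulting tree has $D$ splits. Its remaining leaves differ from those of $S$ by probability $O(L^{-9})$, so they are large and satisfy $\sum\mu_h(B)^2=\frac L2(I_S(h)+o(1)|h|^2)$. By (3) and Lemma 7, their cross terms $2Z(B)\mu_h(B)$ total $O(|h|\sqrt{L\log L})$. The shifts $\mu_h$ change the contribution of the slabs by $O(1/L)$. ∎

*Proof of Theorem 2.* Lemma 8(i) and the monotonicity of $I_j$ in $j$ give $\Psi_h\le(F_D(h)+o(1))L$ on $\mathcal E$.

The forms $I_S$ are all bounded by the full Fisher information, so they are uniformly Lipschitz on $|h|\le H$. For each $\eta>0$ and $r\le k$, finitely many trees $S$ therefore attain $I_{D-r}$ within $\eta$ throughout this ball. We may assume their leaves have positive probability, by deleting null leaves and splitting others. Lemma 8(iii) then gives $\Psi_h\ge(F_D(h)-\eta)L$ for large $n$. Now apply (5). ∎

*Proof of Theorem 3.* Let $\tilde h=\sqrt{n/L}\,(\tilde\theta-\theta_0)$. Probabilities for $\tilde h$ are conditional on $X$, and the bounds on $U$ below hold with probability tending to one.

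*Localization.* By (A2), there are finitely many leaves $B$ whose gradients $\int_B\dot\ell\,dP$ span $\mathbb R^p$. Together with the second half of (A2), this gives $\tau(\theta)\ge c\min(|\theta-\theta_0|,1)$.

Let $P_n$ be the empirical distribution of $X$. Since $m(B)\le2n$, Jensen's inequality gives $U(\theta)\ge\frac n2(P_\theta(B)-P_n(B))^2$ for every leaf $B$ of a $D$-split tree. Proposition 2 then yields $U(\theta)\ge n\tau(\theta)^2/4-CL$ for all $\theta$. The unnormalized mass of $\{|h|>H\}$ is thus at most $n^{-\epsilon(cH^2-C)/16}$, with constants free of $H$. By Theorem 2 and (A3), the unnormalized mass of $\{|h|\le1\}$ is at least $n^{-C'}$.

We may therefore fix $H$ so that $|\tilde h|\le H$ with probability $1-o_P(1)$ and $2K_D$ lies in the interior of this ball. On the ball, $\pi(\theta_h)/\pi(\theta_0)\to1$ uniformly. The function $F_D$ is continuous and is minimized exactly on $K_D$. So, by Theorem 2, every fixed neighborhood of $K_D$ has probability $1-o_P(1)$.

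Write $h=v+w$ with $v\in V$ and $w\in V^\perp$. Let $\Psi^*_h$ be the supremum of $\Psi_h(T)$ over trees with at least $k$ small leaves. On $\mathcal E$, Lemma 8(ii) gives
$$\Psi_{v+w}\ge\Psi^*_{v+w}=\Psi^*_w+O(1/L).\tag{7}$$

*Part (a).* By compactness of the unit sphere of $V^\perp$, finitely many trees $S$ with $\lceil D/2\rceil$ splits satisfy $\max_SI_S(w)\ge c|w|^2$. Apply Lemma 8(iii) at $w$ with $r=k$, and then use (7) and (5). This gives
$$U(\theta_{v+w})\ge2kL+c|w|^2L-C\log L.$$
For $|h|\le1/L$, on the other hand, (3) shows that $\Psi_h\le\Psi_0+O(1)$ on $\mathcal E$. Theorem 1(a) and (5) then give $U(\theta_h)\le2kL+C\log L$. Comparing the two regions, the probability of $\{|h|\le H,\ |w|^2L\ge M\log L\}$ is at most $CL^{\,p-\epsilon(cM-C)/16}$. This tends to zero for large $M$.

*Part (b).* Fix $\eta\in(0,1)$. For $v\in(1-\eta)K_D$ and $r<k$,
$$2r+\tfrac12I_{D-r}(v)\le2r+2(1-\eta)^2(k-r)\le2k-2\eta.$$
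Choose a small $\xi>0$ such that the left side stays below $2k-\eta$ when $v$ is replaced by $v+w$ with $|w|\le\xi$. By Lemma 8(i), trees with fewer than $k$ small leaves then have $\Psi_{v+w}(T)\le(2k-\eta+o(1))L$. But $\Psi_{v+w}\ge(2k-o(1))L$ by Lemma 8(iii). Hence $\Psi_{v+w}=\Psi^*_{v+w}$ for these $v$ and $w$, and in particular $\Psi_w=\Psi^*_w$.

From (7) and (5) we obtain, uniformly over $|w|\le\xi$,
$$U(\theta_{v+w})\ge U(\theta_w)-o_P(1)\quad\text{for }v\in(1+\eta)K_D,$$
$$U(\theta_{v+w})=U(\theta_w)+o_P(1)\quad\text{for }v\in(1-\eta)K_D.$$

The set $\{v\in(1+\eta)K_D,\ |w|\le\xi\}$ is a neighborhood of $K_D$, so it has probability $1-o_P(1)$. Restrict to it and integrate out $w$. After multiplication by a factor free of $v$, the density of $v$ is $1+o_P(1)$ on $(1-\eta)K_D$ and at most $1+o_P(1)$ on the rest of $(1+\eta)K_D$. That remainder has volume $O(\eta)$ within $V$. The law of $v$ is therefore within $O(\eta)+o_P(1)$ of the uniform distribution on $K_D$ in total variation. Letting $\eta\to0$ completes the proof. ∎
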